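# The limits of prescribed damping for second-order gradient flows in dimension one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov analyses of the flow $\ddot X_t+\beta_t\dot X_t+\nabla f(X_t)=0$, such as the linear matrix inequalities of Moucer, Taylor and Bach, give guarantees that hold in all dimensions at once. We ask whether another damping $\beta_t\geqslant0$, fixed in advance, can improve them when $f$ has a single variable and its smoothness constant is unrestricted.

For convex functions and trajectories that start at rest, it cannot. At every time $T$, Nesterov's damping $3/t$ is the unique minimizer of the worst case of $(f(X_T)-f_\star)/\|x_0-x_\star\|^2$, whose optimal value is $2/T^2$. Two known flows for making the gradient small are also exactly and uniquely optimal. All three lower bounds use only smoothed functions with two slopes.

For $\mu$-strongly convex functions, it can. The matrix inequalities never certify an exponent above $\sqrt{2\mu}$, but on the real line a periodic damping achieves a strictly larger one, uniformly over the class. The margin that we prove is very small.

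## 1. Introduction

Accelerated methods for minimizing a convex function $f:\mathbf R^d\to\mathbf R$ are commonly modeled by the second-order gradient flow

$$\ddot X_t+\beta_t\dot X_t+\nabla f(X_t)=0. \tag{1.1}$$

The coefficient of the gradient fixes the unit of time, so the only design parameter is the damping $\beta_t\geqslant0$. With $\beta_t=3/t$, a trajectory starting at rest from $x_0$ satisfies

$$f(X_T)-f_\star\leqslant \frac{2\|x_0-x_\star\|^2}{T^2},$$

where $x_\star$ is a minimizer and $f_\star=f(x_\star)$ [17]. On $\mu$-strongly convex functions, the best constant damping gives the decay $e^{-\sqrt{2\mu}\,t}$ [3].

Neither guarantee depends on the dimension, and one may hope to do better in small dimension. This work examines the case $d=1$, where the convex and strongly convex problems have opposite answers.

### 1.1. Lyapunov functions

Moucer, Taylor and Bach [14, Section 2.3.2] study (1.1), for a general damping, through the functions

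$$a_t\big(f(X_t)-f_\star\big)+p^{(11)}_t\|X_t-x_\star\|^2+2p^{(12)}_t\langle X_t-x_\star,\dot X_t\rangle+p^{(22)}_t\|\dot X_t\|^2, \tag{1.2}$$

with $a_t\geqslant0$. They verify that such a function is nonincreasing, for all dimensions and all $\mu$-strongly convex $f$, by a linear matrix inequality (LMI). It asks for $\lambda^{(1)}_t,\lambda^{(2)}_t\geqslant0$ such that $\dot a=\lambda^{(1)}-\lambda^{(2)}$ and

$$\begin{pmatrix}\dot p^{(11)}-\frac\mu2(\lambda^{(1)}+\lambda^{(2)})&p^{(11)}-\beta p^{(12)}+\dot p^{(12)}&\frac12\lambda^{(1)}-p^{(12)}\\ *&2p^{(12)}-2\beta p^{(22)}+\dot p^{(22)}&\frac12a-p^{(22)}\\ *&*&0\end{pmatrix}\preccurlyeq0. \tag{1.3}$$

For $\mu=0$, they deduce that no damping has a certified rate better than $\mathcal O(1/t^2)$. This is a limit on one family of proofs. It leaves open whether the flows obey the same limit, with which constant, and from which dimension on.

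### 1.2. Prior works

**Convex functions.** Su, Boyd and Candès [17] analyzed the dampings $r/t$ with $r\geqslant3$. For $r<3$ the rate drops to $t^{-2r/3}$, and the function $|x|$ shows that this is sharp [1, 2]. These results compare dampings within a one-parameter family.

For the gradient norm, Suh, Roh and Ryu [18] analyzed the damping $3/(T-t)$, which models the method OGM-G of Kim and Fessler [10]. It is related to $3/t$ by the time-reversal duality of [12]. Kim, Ryu and Das Gupta [11] recently introduced lemniscate acceleration and its flow. The upper bounds in Theorem 2.1 below are those of [17, 18, 11], up to the unit of time.

**Lower bounds.** In discrete time, the exact oracle lower bounds of Drori [6] and of Drori and Taylor [7] use a dimension that grows with the number of iterations. Ma and Zhang [13] give a lower bound for the discrete heavy-ball method with predetermined schedules. Muehlebach and Jordan [15] bound the dependence of continuous-time rates on the condition number. We know of no earlier exact lower bound over all dampings in a fixed dimension.

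**Strongly convex functions.** The exponent $\sqrt{2\mu}$ is due to Aujol, Dossal and Rondepierre [3]; see [5] for an LMI approach. It is optimal among constant dampings. For function values, the examples of [3] are one-dimensional. For distances, sharpness was proved by Pasechnyuk-Vilensky and Takáč [16], with examples whose dimension may depend on the exponent. Ghisi, Gobbino and Haraux [8] showed that pulsating dampings outperform constant ones on linear equations with a known spectrum. We borrow the idea of using pulses.

### 1.3. Contributions and organization

Section 2 treats convex functions and trajectories starting at rest. For three standard criteria, Theorem 2.1 gives the exact minimum of the worst case over all prescribed nonnegative dampings, in every dimension $d\geqslant1$, and shows that the minimizer is unique. The lower bounds come from one-dimensional trajectories that cross the minimizer at most once.

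Section 3 treats strongly convex functions. We observe that (1.3) cannot certify an exponent above $\sqrt{2\mu}$, whatever the damping. Theorem 3.3 then gives a periodic damping that exceeds this exponent when $d=1$. We make no such claim for $d\geqslant2$.

Two proofs are placed in the appendices.

### 1.4. Assumptions

For $\mu\geqslant0$, let $\mathcal F_\mu(\mathbf R^d)$ be the set of functions $f$ that have a minimizer and a Lipschitz gradient, and for which $f-\frac\mu2\|\cdot\|^2$ is convex. The Lipschitz constant is arbitrary, and no upper bound below depends on it.

A *damping* on $(0,T)$ is a continuous function $\beta:(0,T)\to[0,\infty)$, chosen without knowledge of $f$ or $x_0$. It may be unbounded at either end. Set

$$k(t,s)=\exp\Big(-\int_s^t\beta_r\,dr\Big)\in(0,1],\qquad 0<s\leqslant t<T.$$

The trajectory of (1.1) *starting at rest* from $x_0$ is the solution to

$$X_0=x_0,\qquad \dot X_t=-\int_0^tk(t,s)\nabla f(X_s)\,ds. \tag{1.4}$$

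Since $k\leqslant1$, Picard iteration shows that it exists, is unique, and is continuous on $[0,T]$.

## 2. Minimizing convex functions: dimension one is already the worst case

### 2.1. Three worst-case guarantees

Fix $d\geqslant1$ and $T>0$. For a damping $\beta$ on $(0,T)$, define

$$\mathcal R_1(\beta)=\sup\frac{f(X_T)-f_\star}{\|x_0-x_\star\|^2},\qquad \mathcal R_2(\beta)=\sup\frac{\|\nabla f(X_T)\|^2}{f(x_0)-f_\star},\qquad \mathcal R_3(\beta)=\sup\frac{\|\nabla f(X_T)\|}{\|x_0-x_\star\|}.$$

The suprema are over $f\in\mathcal F_0(\mathbf R^d)$, its minimizers $x_\star$, and trajectories starting at rest from a non-optimal point $x_0$.

Let $\varpi=2\int_0^1(1-y^4)^{-1/2}dy\approx2.622$ be the lemniscate constant, and let $\sigma$ solve

$$\dot\sigma_t=\frac{\varpi}{\sqrt2\,T}\sqrt{1+\sigma_t^4},\qquad\sigma_0=0.$$

This function blows up exactly at time $T$, because $\int_0^\infty(1+x^4)^{-1/2}dx=\varpi/\sqrt2$.

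**Theorem 2.1.** *For every $d\geqslant1$, every $T>0$ and every damping $\beta$ on $(0,T)$:*

1. *$\mathcal R_1(\beta)\geqslant2/T^2$, with equality if and only if $\beta_t=3/t$;*
2. *$\mathcal R_2(\beta)\geqslant8/T^2$, with equality if and only if $\beta_t=3/(T-t)$;*
3. *$\mathcal R_3(\beta)\geqslant2\varpi^2/T^2$, with equality if and only if $\beta_t=3\dot\sigma_t/\sigma_t$.*

In particular, a damping that differs from $3/t$ at some time $t_0$ has a strictly worse value of $\mathcal R_1$ at every horizon $T>t_0$.

The rest of the section proves the lower bounds and the uniqueness. We may take $d=1$, since a function of one variable is also a function on $\mathbf R^d$.

### 2.2. Two slopes are enough

Associate with $\beta$ the positive functions

$$u_t=\int_0^tk(t,s)\,ds,\qquad w_t=\int_t^Tk(s,t)\,ds,\qquad A_t=\int_0^tu_s\,ds,\qquad B_t=\int_t^Tw_s\,ds.$$

Thus $A_t$ is the distance traveled from rest under a unit force, and $B_t$ is the distance that this force produces between times $t$ and $T$. We have

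$$u_t\leqslant t,\qquad w_t\leqslant T-t,\qquad \dot u=1-\beta u,\qquad \dot w=\beta w-1. \tag{2.1}$$

Let $D$ be the integral of $k(s,r)$ over $0<r<s<T$, so that $D=A_T=B_0$. Split this triangle according to the positions of $r$ and $s$ relative to $t$. Since $k(s,r)=k(s,t)k(t,r)$ for $r<t<s$, we obtain

$$u_tw_t=D-A_t-B_t. \tag{2.2}$$

Reversing time in $\beta$ exchanges $(A,u)$ with $(B,w)$.

**Lemma 2.2.** *With suprema over $t\in(0,T)$,*

$$4\mathcal R_1\geqslant\max\Big\{\frac1D,\ \sup\frac{(uw)^2}{A^2B}\Big\},\qquad \mathcal R_2\geqslant\max\Big\{\frac1D,\ \sup\frac{(uw)^2}{AB^2}\Big\},\qquad \mathcal R_3\geqslant\max\Big\{\frac1D,\ \sup\frac{uw}{AB}\Big\}.$$

*Proof.* Consider first $f(x)=\max\{x,-cx\}$ with $c>0$, so that $x_\star=0$.

*No crossing.* If $x_0>D$, then $X_t=x_0-A_t$ stays positive. The three ratios are $(x_0-D)/x_0^2$, $1/x_0$ and $1/x_0$. Take $x_0=2D$ for the first, and let $x_0\downarrow D$ for the others.

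*One crossing.* Fix $s\in(0,T)$ and take $x_0=A_s$. The trajectory reaches $0$ at time $s$ with velocity $-u_s$. While it remains negative,

$$\frac{\dot X_t}{k(t,s)}=-u_s+c\int_s^t\frac{dr}{k(r,s)}.$$

The right-hand side is increasing, so the velocity given by this formula changes sign at most once. Integrating it up to time $T$ gives $X_T=-u_sw_s+cB_s$. Hence, if $c<u_sw_s/B_s$, the trajectory does remain negative on $(s,T]$, and

$$f(X_T)=c\,(u_sw_s-cB_s),\qquad |f'(X_T)|=c,\qquad f(x_0)=x_0=A_s.$$

Take $c=u_sw_s/(2B_s)$ for the first ratio, and let $c\uparrow u_sw_s/B_s$ for the others.

*Smoothing.* Replace $f$ by the function $f_\varepsilon\in\mathcal F_0(\mathbf R)$ with $f_\varepsilon(0)=0$ and $f_\varepsilon'(x)=\min\{1,\max\{-c,x/\varepsilon\}\}$. Then $f_\varepsilon\to f$ uniformly, and the two derivatives agree outside $[-c\varepsilon,\varepsilon]$.

For small $\varepsilon$, a trajectory with no crossing is unchanged. In the other case, the trajectory enters this interval at time $s+o(1)$ with velocity $-u_s+o(1)$. Both $f'_\varepsilon$ and $\beta$ are bounded there, so it exits after a time $\mathcal O(\varepsilon)$, still with velocity $-u_s+o(1)$. The argument on the sign of the velocity then keeps it below $-c\varepsilon$ up to time $T$. All three ratios converge to the values above. ∎

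### 2.3. A nonnegative damping limits the slope

Lemma 2.2 turns a guarantee into an obstacle: the curve $t\mapsto(A_t,B_t)$ must stay in a certain region. We have to show that it cannot go from $(0,D)$ to $(D,0)$ too quickly. The main tool is a one-sided form of Glaeser's inequality [9], which says that the curve is almost parallel to any supporting line that it approaches.

**Lemma 2.3.** *Let $\alpha,\gamma>0$ and $m\in\mathbf R$ be such that $\xi_t=\alpha A_t+\gamma B_t-m$ is nonnegative on $(0,T)$. Then*

$$(\alpha u_t-\gamma w_t)^2\leqslant2(\alpha+\gamma)\,\xi_t\qquad\text{for all }t\in(0,T).$$

*Proof.* By (2.1) and $\beta\geqslant0$,

$$\dot\xi=\alpha u-\gamma w,\qquad\ddot\xi=\alpha+\gamma-\beta(\alpha u+\gamma w)\leqslant\alpha+\gamma.$$

Let $\eta=-\dot\xi_t/(\alpha+\gamma)$. Then $-u_t<\eta<w_t$, so $t+\eta\in(0,T)$ by (2.1). Taylor's formula gives

$$0\leqslant\xi_{t+\eta}\leqslant\xi_t-\frac{\dot\xi_t^2}{2(\alpha+\gamma)}.\qquad∎$$

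### 2.4. Function values

**Proposition 2.4.** *Suppose that $D\geqslant1$ and $uw\leqslant A\sqrt B$ on $(0,T)$. Then $T\geqslant\sqrt8$, and equality forces $\beta_t=3/t$.*

*Proof.* Write $y=\sqrt B\in(0,\sqrt D)$, and set

$$\varphi(y)=\frac{D-y^2}{1+y}=1-y+\frac{D-1}{1+y},\qquad c=-\varphi'(y)=1+\frac{D-1}{(1+y)^2}\in[1,D].$$

By (2.2), the hypothesis means that $\epsilon=A-\varphi(y)$ is nonnegative. Moreover $uw=y\varphi-\epsilon$.

Since $D\geqslant1$, the map $B\mapsto\varphi(\sqrt B)$ is convex. Its slope is $-\gamma$, where $\gamma=c/(2y)$. Fix $t$. The tangent line at $B_t$ gives

$$A_r+\gamma_tB_r\geqslant\varphi(y_t)+\gamma_tB_t\qquad\text{for all }r\in(0,T),$$

and the slack at $r=t$ is $\epsilon_t$. Lemma 2.3 with $\alpha=1$ therefore yields

$$(u-\gamma w)^2\leqslant\Big(2+\frac cy\Big)\epsilon.$$

Now let $G=A+\varphi(y)=2\varphi+\epsilon$. Then $\dot G=u+\gamma w$, and

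$$\dot G^2=(u-\gamma w)^2+4\gamma uw\leqslant\Big(2+\frac cy\Big)\epsilon+\frac{2c}y(y\varphi-\epsilon)=2c\varphi+\Big(2-\frac cy\Big)\epsilon.$$

We have $c\leqslant D$ and $2-c/y<2-1/\sqrt D\leqslant D$. Hence $\dot G^2\leqslant DG$, that is, $\frac d{dt}\sqrt G\leqslant\sqrt D/2$. Since $G_0=0$ and $G_T=2D$, it follows that $T\geqslant\sqrt8$.

If $T=\sqrt8$, then $\dot G^2=DG$ on $(0,T)$. This requires $\epsilon=0$ and $c=D$, hence $D=1$. Then $2A_t=G_t=t^2/4$, so $u_t=t/4$ and $\beta_t=(1-\dot u_t)/u_t=3/t$. ∎

### 2.5. Gradient norms

**Proposition 2.5.** *Suppose that $D\geqslant1$ and $uw\leqslant AB$ on $(0,T)$. Then $T\geqslant\sqrt2\,\varpi$, and at most one damping gives equality.*

*Proof.* Set

$$m=\sqrt{1+D},\qquad R=\sqrt{(1+A)(1+B)},\qquad s=\sqrt{\frac{1+B}{1+A}}.$$

By (2.2), the hypothesis means that $R\geqslant m$. Moreover $uw=m^2+1-R(s+1/s)$. The function $s$ decreases from $m$ to $1/m$, with

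$$-\frac{\dot s}s=\frac{su+w/s}{2R}.$$

Fix $t$. For every $r$, the arithmetic-geometric mean inequality gives

$$s_t(1+A_r)+\frac{1+B_r}{s_t}\geqslant2R_r\geqslant2m,$$

and the left-hand side equals $2R_t$ at $r=t$. Lemma 2.3 yields $(su-w/s)^2\leqslant4(s+1/s)(R-m)$. When we add $4uw$, the terms in $R$ cancel:

$$(su+w/s)^2\leqslant4(m-s)(m-1/s).$$

Using $R\geqslant m$, and then substituting $s=m/(1+Dx)$, we find

$$T\geqslant\int_{1/m}^m\frac{m\,ds}{s\sqrt{(m-s)(m-1/s)}}=\int_0^1\sqrt{\frac{1+D}{1+Dx}}\;\frac{dx}{\sqrt{x(1-x)}}.$$

The last integral is strictly increasing in $D$. At $D=1$, the substitution $x=y^2$ shows that it equals $\sqrt2\,\varpi$.

Equality forces $D=1$, $R=m$, and equality in the bound on $-\dot s/s$ at all times. Then $x=A$ and $\dot A=\sqrt{A(1-A^2)/2}$. As $A$ increases strictly from $0$, this determines $A$, and hence $\beta=(1-\ddot A)/\dot A$. ∎

*Proof of Theorem 2.1.* Let $\Lambda$ be one of the three maxima in Lemma 2.2. We may assume that it is finite. Replacing $\beta_t$ by $\lambda^{-1}\beta_{t/\lambda}$ on $(0,\lambda T)$ multiplies $A$, $B$, $D$ and $uw$ by $\lambda^2$, and so divides $\Lambda$ by $\lambda^2$. Take $\lambda=\sqrt\Lambda$.

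For the first maximum, Proposition 2.4 applies and gives $\Lambda T^2\geqslant8$. For the second, the same proposition applies after reversing time. For the third, Proposition 2.5 gives $\Lambda T^2\geqslant2\varpi^2$. This proves the lower bounds, and shows that each is attained by at most one damping. Appendix A verifies that the three stated dampings attain them. ∎

**Remark 2.6.** It is essential that the damping be prescribed. On the real line, a rule that observes the trajectory can let it fall without friction and stop it at the first minimizer. Suppose that $x_\star=0$ and that the trajectory is still falling at time $T$, at a point $x\in(0,x_0)$. All earlier slopes were at least $f'(x)$, so $x_0-x\geqslant f'(x)T^2/2$. Thus

$$f(x)-f_\star\leqslant xf'(x)\leqslant\frac{x_0^2}{2T^2},$$

which is four times smaller than the bound of Theorem 2.1.

## 3. Minimizing strongly convex functions: dimension one is easier

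In this section $\mu>0$ and the initial velocity is arbitrary. We measure progress by the energy

$$E_t=f(X_t)-f_\star+\tfrac12\|\dot X_t\|^2,$$

which is nonincreasing for every damping.

### 3.1. Quadratic Lyapunov functions stop at $\sqrt{2\mu}$

The following observation adapts the argument of [14] for $\mu=0$.

**Proposition 3.1.** *Suppose that (1.3) holds for all large $t$, with any damping, and that (1.2) is nonnegative at all positions and velocities when $f=\frac\mu2\|\cdot\|^2$. Then $a_t=\mathcal O(e^{\sqrt{2\mu}\,t})$.*

*Proof.* The zero diagonal entry in (1.3) forces $p^{(12)}=\lambda^{(1)}/2$ and $p^{(22)}=a/2$. Set $q=p^{(11)}+\mu a/2$. The first diagonal entry gives $\dot q\leqslant\mu\lambda^{(1)}$, and we also have $\dot a\leqslant\lambda^{(1)}$. Nonnegativity gives $q\geqslant0$ and $(\lambda^{(1)})^2\leqslant2aq$. Therefore

$$\frac d{dt}(\mu a+q)\leqslant2\mu\sqrt{2aq}\leqslant\sqrt{2\mu}\,(\mu a+q).\qquad∎$$

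### 3.2. Distances decay faster on the real line

By rescaling time and translating, we assume that $\mu=2$, $x_\star=0$ and $f_\star=0$. The exponent to beat is then $2$, and the constant damping that achieves it is $3$.

Lowering this damping slightly speeds up trajectories that creep toward the minimizer. It slows down the energy decay of trajectories that oscillate in a sharp well. On the real line, however, an oscillating trajectory visits both sides of the well. Convexity then shows that either it dissipates extra energy or the well is narrow. In both cases the distance decays faster.

**Proposition 3.2.** *There are constants $\delta\in(0,1/20]$ and $C$ with the following property. Let $r=1+\delta$, and let $\beta$ be a continuous damping on $[0,\infty)$ that equals $r+2/r$ on $[0,T_0]$. Then, for every $f\in\mathcal F_2(\mathbf R)$ and every solution to (1.1),*

$$\sup_{t\geqslant T_0}X_t^2\leqslant Ce^{-(2+\delta)T_0}E_0.$$

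*Proof.* See Appendix B. The Lyapunov function used there depends on the width of the sublevel sets of $f-x^2$, which is information that (1.2) does not contain. ∎

With a constant damping, the squared distance thus decays with an exponent larger than $\sqrt{2\mu}$. By [16], this is impossible when the dimension is unrestricted.

### 3.3. Rare pulses transfer the gain to function values

A short period of strong damping converts a bound on distances into a bound on the energy.

**Theorem 3.3.** *There are absolute constants $\gamma>0$ and $C$ such that, for every $\mu>0$, some smooth, positive and periodic damping guarantees*

$$f(X_t)-f_\star\leqslant E_t\leqslant Ce^{-(1+\gamma)\sqrt{2\mu}\,t}E_0$$

*for all $f\in\mathcal F_\mu(\mathbf R)$, all solutions to (1.1), and all $t\geqslant0$.*

*Proof.* Keep the normalization $\mu=2$. Let $T_0$ be large and $M=6T_0$. Choose a smooth positive damping of period $T_0+3$ that equals $r+2/r$ on $[0,T_0]$ and equals $M$ on $I=[T_0+1,T_0+2]$.

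On $I$, set $\mathcal L=E+\frac M2X\dot X$. Since $xf'(x)\geqslant f(x)$,

$$\dot{\mathcal L}\leqslant-\frac M2\mathcal L-\frac M4\dot X^2-\frac{M^2}4X\dot X\leqslant-\frac M2\mathcal L+\frac{M^3}{16}X^2.$$

We also have $|\mathcal L-E|\leqslant E/2+M^2X^2/4$. Integrating over $I$ gives

$$E_{T_0+2}\leqslant3e^{-M/2}E_{T_0+1}+2M^2\sup_{t\in I}X_t^2.$$

Proposition 3.2 and the monotonicity of $E$ now yield

$$E_{T_0+3}\leqslant\big(3e^{-3T_0}+72\,C\,T_0^2\,e^{-(2+\delta)T_0}\big)E_0.$$

Fix $T_0$ so large that this factor is at most $e^{-(2+\delta/2)(T_0+3)}$. Iterating over periods, and using monotonicity within each period, proves the claim with $\gamma=\delta/4$. ∎

The value of $\gamma$ given by this proof is far too small to be of practical use. The content of the theorem is that the limit in Proposition 3.1 is not a limit of the flows on the real line.

**Remark 3.4.** No damping gives an exponent above $2\sqrt\mu$ on the real line, by the continuous analogue of the classical Chebyshev argument. Let $F(z)$ be the value at time $T$ of the solution to (1.4) with $x_0=1$ and $\nabla f(x)=(\mu+z^2)x$. Picard iteration shows that $F$ is entire, with $|F(z)|\leqslant\cosh\big(T\sqrt{\mu+|z|^2}\big)$. An entire function of exponential type at most $T$ satisfies $|F(iy)|\leqslant e^{T|y|}\sup_{\mathbf R}|F|$ [4, Chapter 6]. Since $F(i\sqrt\mu)=1$, the supremum of $f(X_T)/f(x_0)$ over quadratics in $\mathcal F_\mu(\mathbf R)$ is at least $e^{-2\sqrt\mu\,T}$.

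## 4. Conclusion and future work

For convex functions, Nesterov's damping cannot be improved by any prescribed nonnegative damping, even on the real line and even by a constant factor. The same is true of the OGM-G and lemniscate dampings for their own criteria. For strongly convex functions of one variable, the best exponent lies in $(\sqrt{2\mu},2\sqrt\mu]$, and so exceeds everything that the LMI (1.3) can certify.

Three questions remain. We do not know the exact exponent on the real line. We do not know whether $\sqrt{2\mu}$ can be exceeded in the plane, where a trajectory need not explore its whole sublevel set. Finally, our examples have unbounded smoothness constants, and the optimal damping for a given finite constant is not determined here.

## Appendix A. Proof for the upper bounds in Theorem 2.1

We include a proof of these known bounds in order to fix the constants. The dimension is arbitrary. Write $g_t=\nabla f(X_t)$.

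After rescaling time so that $T=\varpi/\sqrt2$ in the third case, each damping has the form $\beta=3\dot\sigma/\sigma$ with $\dot\sigma^2=p+q\sigma^4$:

| Case | $\sigma_t$ | $(p,q)$ |
|---|---|---|
| 1 | $t$ | $(1,0)$ |
| 2 | $1/(T-t)$ | $(0,1)$ |
| 3 | as in Section 2.1 | $(1,1)$ |

For a fixed point $z$, set

$$\mathcal V^z_t=\sigma_t^2\Big(f(X_t)-f(z)+\tfrac12\|\dot X_t\|^2\Big)+2\sigma_t\dot\sigma_t\langle X_t-z,\dot X_t\rangle+2p\|X_t-z\|^2.$$

Differentiating, and using $\ddot\sigma=2q\sigma^3$, gives

$$\dot{\mathcal V}^z_t=-2\sigma_t\dot\sigma_t\,\Delta^z_t,\qquad\text{where }\ \Delta^z_t=f(z)-f(X_t)-\langle g_t,z-X_t\rangle\geqslant0.$$

**Case 1.** Here $\mathcal V^{x_\star}_t=t^2(f(X_t)-f_\star)+2\|X_t-x_\star+\frac t2\dot X_t\|^2$. It decreases from $2\|x_0-x_\star\|^2$, which gives $\mathcal R_1\leqslant2/T^2$.

**The limit at $T$ in Cases 2 and 3.** Put $\eta=T-t\to0$. Then $\sigma\sim\eta^{-1}$ and $\dot\sigma\sim\eta^{-2}$. Since $k(t,s)=(\sigma_s/\sigma_t)^3$ and $g$ is continuous, (1.4) gives

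$$\dot X_t=-\tfrac12\eta\,g_T+o(\eta),\qquad X_t-X_T=\tfrac14\eta^2g_T+o(\eta^2).$$

Therefore $\mathcal V^{X_T}_t\to(\frac14+\frac18-\frac14)\|g_T\|^2=\frac18\|g_T\|^2$.

**Case 2.** The initial value is $\mathcal V^{X_T}_0=(f(x_0)-f(X_T))/T^2$, which gives $\mathcal R_2\leqslant8/T^2$.

**Case 3.** The initial value is $2\|x_0-X_T\|^2$. Moreover,

$$4w_t=4\sigma_t^3\int_{\sigma_t}^\infty\frac{dx}{x^3\sqrt{1+x^4}}=2\sigma_t(\dot\sigma_t-\sigma_t^2)\leqslant2\sigma_t\dot\sigma_t.$$

We also have $x_0-X_T=\int_0^Tw_tg_t\,dt$ and

$$\Delta^{X_T}_t=\Delta^{x_\star}_t+f(X_T)-f_\star-\langle g_t,X_T-x_\star\rangle\geqslant-\langle g_t,X_T-x_\star\rangle.$$

Consequently,

$$\begin{aligned}\tfrac18\|g_T\|^2&\leqslant2\|x_0-X_T\|^2-4\int_0^Tw_t\Delta^{X_T}_t\,dt\\&\leqslant2\|x_0-X_T\|^2+4\langle x_0-X_T,X_T-x_\star\rangle\leqslant2\|x_0-x_\star\|^2.\end{aligned}$$

Thus $\mathcal R_3\leqslant4=2\varpi^2/T^2$. ∎

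## Appendix B. Proof for Proposition 3.2

**Constants.** We make no attempt to optimize them:

$$\ell=128,\quad L=150,\quad \omega=\frac1{300},\quad\kappa=e^{-3L},\quad\alpha=\frac\kappa{5L},\quad\delta=\frac\alpha{4L}.$$

Let $r=1+\delta$, $r'=2/r$ and $\varepsilon=2r-r'$. Then $0<\varepsilon\leqslant4\delta$, so $\varepsilon L\leqslant\alpha$. We also have $r\leqslant1.05$, $r'-r\geqslant0.85$ and $r+r'\leqslant3$.

**The constant-damping flow.** Until the last step, the damping is $r+r'$ at all times. Write $f(x)=x^2+h(x)$, where $h$ is convex and $h\geqslant h(0)=0$. Along the trajectory, set

$$Z=\dot X+r'X,\qquad\Delta=Xh'(X)-h(X)\geqslant0,\qquad\mathcal V=h(X)+\tfrac12Z^2,\qquad\mathcal E_t=e^{2rt}\mathcal V_t.$$

The function $\mathcal V$ is one of the Lyapunov functions used in [16, Theorem 3.1]. The flow gives

$$\dot Z=-rZ-h'(X),\qquad\dot{\mathcal V}=-rZ^2-r'Xh'(X)\leqslant0,\qquad\dot{\mathcal E}=e^{2rt}\big(\varepsilon h(X)-r'\Delta\big)\leqslant\varepsilon\mathcal E. \tag{B.1}$$

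For $y>0$, let $W(y)=\sup\{|x|:h(x)\leqslant y\}\in(0,\infty]$. This function is nondecreasing. By convexity, $W(\lambda y)\leqslant\lambda W(y)$ for $\lambda\geqslant1$. Define

$$\mathcal U=\max\Big\{\mathcal V,\frac{X^2}{16}\Big\},\qquad\Pi=\mathcal U^{1-\alpha}\min\Big\{\mathcal U,\frac{W(\mathcal U)^2}{\omega^2}\Big\}^\alpha.$$

The quantity $\mathcal U$ vanishes only on the zero trajectory, which we exclude.

**Claim.** *For at least one $t\in\{\ell,L\}$, we have $\Pi_t\leqslant e^{-(2+\delta)t}\,\Pi_0$.*

Replacing $X$ by $X/\lambda$ and $h$ by $h(\lambda\,\cdot)/\lambda^2$ divides both $\mathcal U$ and $\Pi$ by $\lambda^2$. So we assume that $\mathcal U_0=1$. Then

$$\Pi_0=\theta^{2\alpha},\qquad\text{where }\ \theta=\min\{1,W(1)/\omega\}.$$

On $[0,L]$, (B.1) gives $\mathcal E\leqslant e^\alpha\leqslant2$, and hence $|e^{rt}Z|\leqslant2$. The function $Y=e^{rt}X$ satisfies $\dot Y=e^{rt}Z-(r'-r)Y$ and $|Y_0|\leqslant4$. It follows that $|Y|\leqslant4$ on $[0,L]$ and that $Y^2\leqslant8$ on $[2,L]$. In particular,

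$$e^{2rt}\mathcal U_t\leqslant\max\{\mathcal E_t,\tfrac12\}\qquad\text{for }t\in\{\ell,L\}. \tag{B.2}$$

*Case 1: $\mathcal E_L<1-\kappa$.* By (B.2), $\mathcal U_L\leqslant e^{-\kappa-2rL}$. Since $W$ is nondecreasing and $2rL\alpha\leqslant(1-\alpha)\kappa$,

$$\Pi_L\leqslant\mathcal U_L^{1-\alpha}\,\Pi_0\leqslant e^{-2rL}\,\Pi_0.$$

The claim follows because $2r\geqslant2+\delta$.

*Estimates for the remaining cases.* Assume now that $\mathcal E_L\geqslant1-\kappa$. By (B.1), $\mathcal E\geqslant(1-\kappa)e^{-\alpha}\geqslant\frac12$ on $[0,L]$, and

$$\int_0^L\Delta_t\,dt\leqslant\frac{\kappa+2\varepsilon L}{r'}\leqslant2\kappa. \tag{B.3}$$

Let $J=\int_0^\ell e^{rt}|h'(X_t)|\,dt$. We show that

$$W(1)\leqslant\omega\quad\Longrightarrow\quad J\geqslant\frac{8\omega}{W(1)}. \tag{B.4}$$

Indeed, $\frac d{dt}(XZ)=Z^2-(r+r')XZ-Xh'(X)$ and $Z^2\geqslant2\mathcal V-2Xh'(X)$. Hence

$$3Xh'(X)\geqslant2\mathcal V-(r+r')XZ-\frac d{dt}(XZ).$$

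On $[0,1]$ we have $2\mathcal V\geqslant e^{-2r}\geqslant0.12$. Since $\mathcal V\leqslant1$, we also have $|X|\leqslant W(1)$ and $|Z|\leqslant\sqrt2$. Integration over $[0,1]$ gives

$$3W(1)J\geqslant0.12-5\sqrt2\,W(1)\geqslant0.096\geqslant24\,\omega,$$

which is (B.4).

*Case 2: $\mathcal E_L\geqslant1-\kappa$ and $J<8$.* By (B.4), $W(1)>\omega$, so $\Pi_0=1$. Using $h(X)\leqslant|X||h'(X)|$ and $|Y|\leqslant4$ in (B.1), we get

$$\mathcal E_\ell\leqslant1+4\varepsilon J\leqslant1+128\,\delta\leqslant e^{\delta\ell}.$$

By (B.2), $\Pi_\ell\leqslant\mathcal U_\ell\leqslant e^{-(2r-\delta)\ell}=e^{-(2+\delta)\ell}$.

*Case 3: $\mathcal E_L\geqslant1-\kappa$ and $J\geqslant8$.* By (B.4), $J\geqslant8/\theta$. Split $J=J_++J_-$ according to the sign of $h'(X_t)$. The equation for $Z$ gives

$$|J_+-J_-|=|Z_0-e^{r\ell}Z_\ell|\leqslant4.$$

Therefore $J_\pm\geqslant J/4\geqslant2/\theta$: the trajectory has been pushed hard in both directions. This is the step that relies on dimension one.

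Let $x>0$ satisfy $h(x)\leqslant y$. By convexity,

$$x\,h'(X_t)\leqslant h(x)+\Delta_t\leqslant y+\Delta_t.$$

Multiply by $e^{rt}$ and integrate over the times in $[0,\ell]$ at which $h'(X_t)>0$. With (B.3), this gives $xJ_+\leqslant e^{r\ell}(\ell y+2\kappa)$. The same argument applies to $x<0$ with $J_-$. Thus

$$W(y)\leqslant\frac\theta2\,e^{r\ell}(\ell y+2\kappa)\qquad\text{for all }y>0.$$

Take $y=\mathcal U_L$, which is at most $e^\alpha e^{-2rL}\leqslant2e^{-2rL}$ by (B.2). Since $\kappa\leqslant e^{-2rL}$,

$$W(\mathcal U_L)\leqslant\theta\,(\ell+1)\,e^{-r(L-\ell)}e^{-rL}\leqslant\frac{\theta\omega}2\,e^{-rL}.$$

Consequently,

$$\Pi_L\leqslant\big(e^\alpha e^{-2rL}\big)^{1-\alpha}\Big(\frac{\theta^2}4e^{-2rL}\Big)^\alpha\leqslant\Big(\frac e4\Big)^\alpha e^{-2rL}\,\Pi_0\leqslant e^{-2rL}\,\Pi_0.$$

This completes the proof of the claim.

**Conclusion.** The constant-damping flow is autonomous, so the claim can be iterated. We obtain a time $s\in[0,T_0]$ with $s\geqslant T_0-L$ and

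$$\Pi_s\leqslant e^{-(2+\delta)s}\,\Pi_0.$$

Up to time $s$, the trajectory in the statement coincides with the constant-damping one. From the definitions and $r'\leqslant2$, we have $\Pi_0\leqslant\mathcal U_0\leqslant4E_0$ and $E_s\leqslant82\,\mathcal U_s$.

Whatever the damping after time $s$, the energy does not increase. Hence $X_t^2+h(X_t)\leqslant82\,\mathcal U_s$ for all $t\geqslant s$. This implies both $X_t^2\leqslant82\,\mathcal U_s$ and $|X_t|\leqslant82\,W(\mathcal U_s)$. Therefore

$$X_t^2\leqslant82^2\,\Pi_s\leqslant4\cdot82^2\,e^{3L}\,e^{-(2+\delta)T_0}E_0\qquad\text{for all }t\geqslant T_0.\qquad∎$$
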